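\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Pegasos}{\textsc{Pegasos}}

\title{The complexity of quantum support vector machines:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum support vector machine sees its kernel only through finitely many measurement shots. Gentinetta, Thomsen, Sutter and Woerner proved that $\cO(M^{4.67}/\eps^2)$ shots suffice to train it to accuracy $\eps$ on $M$ data points via the dual problem. Their proof combines a theorem on random matrices, a perturbation theorem for quadratic programs and an estimate from noisy halfspace learning. We give a short proof that needs none of the three. It uses a first-order optimality condition, the variance of a sum and Markov's inequality, and it yields the stronger bound $\cO(M^4/\eps^2)$ for every quantum kernel and every data set. A similarly short argument proves their bound for the primal problem, improved to $\cO(1/\eps^6)$ and without its empirical assumption.
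\end{abstract}

\section{Introduction}
Quantum support vector machines (QSVMs) use a quantum computer to estimate a kernel and a classical computer to solve the resulting convex problem~\cite{Havlicek}. For certain data sets they outperform all efficient classical learners, provided that the discrete logarithm is classically hard~\cite{Liu}. Each kernel value is a sample mean of measurement outcomes. The cost of training is therefore the number of shots needed to bring the decision function within $\eps$ of the one that exact kernel values would give.

The main theorem of Gentinetta, Thomsen, Sutter and Woerner~\cite[Lemma~5]{GTSW} bounds this cost by $\cO(M^{14/3}/\eps^2)$ for the dual problem with $M$ training points. Its proof refines an argument of Liu, Arunachalam and Temme~\cite{Liu} and has three ingredients:
\begin{enumerate}[(i)]
\item Lata\l{}a's theorem~\cite{Latala} and a fourth-moment estimate, which control the operator norm of the noise as in~\cite{Hubregtsen};
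\item Daniel's theorem~\cite{Daniel}, which controls the change $\delta$ in the dual coefficients;
\item the bound $\cO(M^{1/3})$ on the expected norm of the exact coefficients, taken from the analysis of noisy halfspace learning in~\cite{Liu}. This is where an assumption on the data enters.
\end{enumerate}
Passing from $\delta$ to the decision function then costs a further factor $\sqrt M$.

Two observations remove these ingredients. First, the quadratic part of the dual objective contains the squared length of the weight vector in feature space. The optimality conditions thus control the decision function directly, and the factor $\sqrt M$ never appears. With this saving, a one-line bound valid for all data can replace (iii). Second, the optimality conditions can be arranged so that the noise acts on the \emph{exact} solution. This vector does not depend on the shots, so a variance computation replaces (i). In place of (ii) there remains a single chain of inequalities, \eqref{eq:key} below.

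The individual tools are known. Adding two optimality conditions is the classical route to stability results such as Daniel's. Govender and Sinayskiy~\cite{Govender} prove a result of this kind for regularized QSVM duals under device noise, and they assess the perturbed solution in the ideal feature space. Bounding predictions by a distance in feature space is standard in stability theory~\cite{Bousquet,Cortes}, and \cite{GTSW} does so for the primal problem. Shastry et al.~\cite{Shastry} bound the shot noise of a prediction by the Euclidean norm of its fixed coefficients. Our primal argument adapts the mean-square analysis of stochastic gradient descent (see~\cite{Rakhlin}), with bookkeeping as in Novikoff's perceptron proof~\cite{Novikoff}. What we add is the way these tools are combined.

Other finite-shot analyses give different guarantees. Beigi~\cite{Beigi} bounds a generalization error. Anai et al.~\cite{Anai} use $\cO(M^4\log M)$ shots to bound the misclassification probability, under a margin condition and with a differently scaled regularization. Do and Nguyen~\cite{Do} treat low-rank surrogates of the kernel matrix under stability and growth assumptions. We know of no earlier proof of the theorem of~\cite{GTSW} other than the original one.

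\paragraph{Results:} Table~\ref{tab:results} compares the bounds. Besides the main theorem we also prove the second analytical result of~\cite{GTSW}, which concerns the \Pegasos{} algorithm~\cite{Pegasos}. The two proofs are independent of each other, and neither relies on a result from the works cited above.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
 & dual & primal (\Pegasos)\\ \hline
bound in~\cite{GTSW} & $\cO(M^{4.67}/\eps^2)$ & $\cO(\min\{M^2/\eps^6,\,1/\eps^{10}\})$\\
assumption in~\cite{GTSW} & noisy halfspace learning & convergence survives small errors\\ \hline
bound here & $\cO(M^4/\eps^2)$ & $\cO(1/\eps^6)$\\
assumption here & none & none
\end{tabular}
\caption{\textbf{Shots sufficient for training} to accuracy $\eps\le1$ on $M$ points, for a fixed regularization parameter and a fixed success probability.}
\label{tab:results}
\end{table}

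Section~\ref{sec:svm} fixes the setting and Section~\ref{sec:complexity} states the two theorems. Their complete proofs are in Appendices~\ref{app:dual} and~\ref{app:primal}.

\section{Support vector machines}\label{sec:svm}
Fix training points $x_1,\dots,x_M\in\R^r$, labels $y_1,\dots,y_M\in\{-1,1\}$ and a regularization parameter $\lambda>0$. We write $\norm{\cdot}$ for Euclidean norms and $\norm{\cdot}_2$ for the operator norm. Constants in $\cO(\cdot)$ may depend on $\lambda$ and on the success probability.

\subsection{Quantum kernels}
A quantum feature map sends $x$ to a pure state $\varphi(x)=|\psi(x)\rangle\langle\psi(x)|$. This is a unit vector in the real space of Hermitian matrices with the Hilbert--Schmidt inner product. The kernel is $k(x,x')=\ip{\varphi(x)}{\varphi(x')}\in[0,1]$, and we abbreviate $z_i:=y_i\varphi(x_i)$.

One circuit evaluation, or \emph{shot}, returns a Bernoulli variable with mean $k(x,x')$, and different shots are independent. The average $k_R(x,x')$ of $R$ shots satisfies
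\begin{equation}\label{eq:shots}
\E[k_R(x,x')]=k(x,x'),\qquad \mathrm{Var}[k_R(x,x')]\le\frac1{4R}.
\end{equation}

\subsection{The dual problem}
Let $Q_{ij}=y_iy_jk(x_i,x_j)=\ip{z_i}{z_j}$. The dual problem studied in~\cite{Liu,GTSW} is
\begin{equation}\label{eq:dual}
\textnormal{(dual problem)}\qquad
\min_{\alpha\in\R^M,\ \alpha\ge0}\ \frac12\alpha^\top(Q+\lambda I)\alpha-\mathbf 1^\top\alpha .
\end{equation}
Since $Q$ is a Gram matrix, the problem is strongly convex and has a unique solution $\alpha^\star$. The \emph{noisy dual problem} uses instead the symmetric matrix $Q_R$ with entries $y_iy_jk_R(x_i,x_j)$ for $i\le j$, which costs $R_{\rm tot}=RM(M+1)/2$ shots. When it is strongly convex, we call its solution $\alpha_R^\star$. The exact and noisy decision functions are
\[
h(x)=\sum_{j=1}^M\alpha_j^\star\,y_j\,k(x,x_j)
\qquad\text{and}\qquad
h_R(x)=\sum_{j=1}^M\alpha_{R,j}^\star\,y_j\,k_R(x,x_j),
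\]
where $h_R$ is evaluated with new shots. Thus noise enters both training and prediction.

\subsection{The primal problem and \Pegasos}
\Pegasos{} is stochastic subgradient descent for\footnote{The primal problem is displayed in~\cite{GTSW} with the sum of the losses. The algorithm analyzed there takes subgradients of the regularizer plus one uniformly chosen loss, so its target is the averaged problem, as in~\cite{Pegasos}.}
\begin{equation}\label{eq:primal}
\textnormal{(primal problem)}\qquad
\min_w\ \frac\lambda2\norm w^2+\frac1M\sum_{i=1}^M\max\{0,1-\ip w{z_i}\},
\end{equation}
whose solution we denote by $w^\star$. We use the kernelized form in~\cite[Algorithm~1]{GTSW}. It stores a vector of counts $a_t\in\mathbb N_0^M$, starting from $a_1=0$, which represents
\[
w_t=\frac1{\lambda t}\sum_{j=1}^M a_t[j]\,z_j .
\]
Step $t$ draws $i_t\in\{1,\dots,M\}$ uniformly and independently of the past. It then computes an estimate $\hat s_t$ of
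\begin{equation}\label{eq:sum}
s_t=y_{i_t}\sum_{j:\,a_t[j]>0}a_t[j]\,y_j\,k(x_{i_t},x_j)=\lambda t\,\ip{w_t}{z_{i_t}}
\end{equation}
by replacing each kernel value with an average of new shots. If $\hat s_t<\lambda t$, the count at position $i_t$ increases by one. Otherwise the counts stay as they are.

\section{Analytical complexity}\label{sec:complexity}

\subsection{Dual optimization}
The statement to be recovered is \cite[Lemma~5]{GTSW}: in the setting of noisy halfspace learning, $R=\cO(M^{8/3}/\eps^2)$ shots per kernel value ensure, for every point $x$, that $|h_R(x)-h(x)|\le\eps$ with a fixed probability greater than $1/2$. Appendix~\ref{app:dual} proves the following stronger form, in which $c_\lambda:=2+1/\sqrt{2\lambda}$.

\begin{theorem}\label{thm:dual}
Fix any quantum kernel, any training set of size $M$ and any set $S\subset\R^r$ of at most $M$ points. Let $\eps>0$, $\gamma\in(0,1)$ and
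\begin{equation}\label{eq:R}
R\ \ge\ \frac{M^2}{\gamma\lambda^2}\Big(2+\frac{c_\lambda^2}{2\eps^2}\Big).
\end{equation}
Then, with probability at least $1-\gamma$, the noisy dual problem is strongly convex and $|h_R(x)-h(x)|\le\eps$ for all $x\in S$.
\end{theorem}

For $\eps\le1$ we may thus take $R=\cO(M^2/\eps^2)$, so that
\begin{equation}\label{eq:dualtotal}
R_{\rm tot}=\cO\Big(\frac{M^4}{\eps^2}\Big).
\end{equation}
The choice $S=\{x\}$, $\gamma=1/3$ gives the statement of~\cite{GTSW}.\footnote{The right-hand side of~\eqref{eq:R} is $\cO(M^{8/3}/\eps^2)$ for all $\eps\le M^{1/3}$. Remark~\ref{rem:sharper} covers still larger tolerances.} Because the theorem holds for each training set, it also holds for a random one. The choice $S=\{x_1,\dots,x_M\}$ controls the largest error on the training set, which is the accuracy measured in the experiments of~\cite{GTSW}.

\subsection{Primal optimization via \Pegasos}
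The primal bound of~\cite{GTSW} is conditional on their Assumption~2, which postulates that small errors in the sum~\eqref{eq:sum} do not affect convergence. Appendix~\ref{app:primal} proves convergence directly.

\begin{theorem}\label{thm:primal}
Fix any quantum kernel and any training set. Suppose that each step $t$ of \Pegasos{} spends at least $t\,a_t[j]$ shots on the $j$-th term of~\eqref{eq:sum}. Then, for all $t\ge1$,
\[
\E\norm{w_t-w^\star}^2\le\frac5{\lambda^2t}.
\]
\end{theorem}

Run $T=\lceil5/(\gamma\lambda^2\eps^2)\rceil$ steps. By Markov's inequality, $\norm{w_{T+1}-w^\star}\le\eps$ with probability at least $1-\gamma$. In that case the trained decision function $\ip{w_{T+1}}{\varphi(x)}$ is within $\eps$ of the ideal one $\ip{w^\star}{\varphi(x)}$ at every $x$, which is the guarantee of~\cite[Appendix~B.2]{GTSW}. Since $\sum_ja_t[j]<t$, step $t$ needs fewer than $t^2$ shots. Hence
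\begin{equation}\label{eq:primaltotal}
R_{\rm tot}\le T^3=\cO\Big(\frac1{\eps^6}\Big).
\end{equation}
For fixed $\lambda$ and $\eps\le1$ this implies both branches of the bound $\cO(\min\{M^2/\eps^6,1/\eps^{10}\})$.

\section{Conclusion}
Both analytical complexity bounds for QSVM training follow from optimality conditions and second moments, without assumptions on the data. By~\eqref{eq:dualtotal} and~\eqref{eq:primaltotal}, the exponents $4.67$ and $10$ are not asymptotically tight. In particular, growth faster than $M^4$, as fitted to the dual experiments in~\cite{GTSW}, cannot persist as $M\to\infty$ with $\lambda$ and $\eps$ fixed. We do not claim that the exponents $4$ and $6$ are optimal.

\appendix

\section{Analysis of the dual approach}\label{app:dual}
We first bound the effect of the shot noise on a fixed vector. We then show that the error of the decision function is governed by this effect on $\alpha^\star$.

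\subsection{The noise on a fixed vector}
Collect the training errors and the prediction errors in one matrix,
\[
\Delta:=\begin{pmatrix}E\\F\end{pmatrix},\qquad
E:=Q_R-Q,\qquad
F_{xj}:=y_j\big(k_R(x,x_j)-k(x,x_j)\big)\quad(x\in S).
\]
It has $M$ columns and at most $2M$ rows. The entries within any one row come from different shots. They are therefore independent, and by~\eqref{eq:shots} they have mean zero and variance at most $1/(4R)$. Adding variances within each row and summing over the rows gives
\begin{equation}\label{eq:variance}
\E\norm{\Delta v}^2\le\frac M{2R}\norm v^2\qquad\text{for every fixed }v\in\R^M .
\end{equation}
No independence between rows is used, so the symmetry of $E$ causes no difficulty.

\subsection{Justification of Theorem~\ref{thm:dual}}
At the minimizer of~\eqref{eq:dual}, the derivative towards any feasible point is nonnegative:
\begin{equation}\label{eq:opt}
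(v-\alpha^\star)^\top\big((Q+\lambda I)\alpha^\star-\mathbf 1\big)\ge0\qquad\text{for all }v\ge0 .
\end{equation}
Taking $v=0$ and using $Q\succeq0$ gives $\lambda\norm{\alpha^\star}^2\le\mathbf 1^\top\alpha^\star\le\sqrt M\norm{\alpha^\star}$, that is,
\begin{equation}\label{eq:alpha}
\norm{\alpha^\star}\le\sqrt M/\lambda .
\end{equation}

\begin{lemma}\label{lem:stability}
If $\norm\Delta_2\le\lambda/2$, then the noisy dual problem is strongly convex and $|h_R(x)-h(x)|\le c_\lambda\norm{\Delta\alpha^\star}$ for all $x\in S$.
\end{lemma}

\begin{proof}
Both $E$ and $F$ have operator norm at most $\lambda/2$. Hence $Q_R+\lambda I\succeq Q+\frac\lambda2I$, which gives strong convexity. Put
\[
\eta:=\norm{\Delta\alpha^\star},\qquad \delta:=\alpha_R^\star-\alpha^\star,\qquad u:=\sum_j\delta_jz_j,
\]
and note that $\norm u^2=\delta^\top Q\delta$. Condition~\eqref{eq:opt} with $v=\alpha_R^\star$ and its noisy counterpart with $v=\alpha^\star$ read
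\[
\delta^\top\big((Q_R+\lambda I)\alpha_R^\star-\mathbf 1\big)\ \le\ 0\ \le\ \delta^\top\big((Q+\lambda I)\alpha^\star-\mathbf 1\big).
\]
The left side minus the right side equals $\delta^\top(Q_R+\lambda I)\delta+\delta^\top E\alpha^\star$. Therefore
\begin{equation}\label{eq:key}
\norm u^2+\frac\lambda2\norm\delta^2\ \le\ \delta^\top(Q_R+\lambda I)\delta\ \le\ -\delta^\top E\alpha^\star\ \le\ \eta\norm\delta .
\end{equation}
This gives both $\frac\lambda2\norm\delta\le\eta$ and $\norm u^2\le\eta\norm\delta-\frac\lambda2\norm\delta^2\le\eta^2/(2\lambda)$. For $x\in S$, the definitions of $h$, $h_R$ and $F$ give
\[
h_R(x)-h(x)=\ip{\varphi(x)}u+(F\alpha^\star)_x+(F\delta)_x .
\]
As $\norm{\varphi(x)}=1$, its absolute value is at most $\norm u+\eta+\frac\lambda2\norm\delta\le c_\lambda\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Apply~\eqref{eq:variance} to the standard basis vectors $e_j$, and to $\alpha^\star$ together with~\eqref{eq:alpha}:
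\[
\E\norm\Delta_2^2\le\sum_{j=1}^M\E\norm{\Delta e_j}^2\le\frac{M^2}{2R},
\qquad
\E\norm{\Delta\alpha^\star}^2\le\frac{M^2}{2\lambda^2R}.
\]
By Markov's inequality and~\eqref{eq:R},
\[
\Pr\Big[\norm\Delta_2>\frac\lambda2\Big]+\Pr\Big[\norm{\Delta\alpha^\star}>\frac\eps{c_\lambda}\Big]
\le\frac{M^2}{\lambda^2R}\Big(2+\frac{c_\lambda^2}{2\eps^2}\Big)\le\gamma .
\]
Outside these two events, Lemma~\ref{lem:stability} gives the claim.
\end{proof}

\begin{remark}\label{rem:sharper}
Restoring the discarded ingredients improves the bound further. The term in~\eqref{eq:R} that does not depend on $\eps$ serves only to ensure $\norm\Delta_2\le\lambda/2$, and the proof in~\cite{GTSW} has a proviso of the same kind. Consider a matrix with at most $M$ rows and columns whose entries are independent, centered and of subgaussian norm at most $\sigma$, or a symmetric matrix with such entries on and above the diagonal. Its operator norm is $\cO(\sigma\sqrt M)$ with any prescribed probability below one~\cite[Theorem~4.4.5 and Corollary~4.4.8]{Vershynin}. By Hoeffding's inequality this applies to $E$ and $F$ with $\sigma=\cO(1/\sqrt R)$. Lemma~\ref{lem:stability} and~\eqref{eq:variance} then show that
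\[
R=\cO\big(M+M\norm{\alpha^\star}^2/\eps^2\big)
\]
suffices for every $\eps>0$. If $\E\norm{\alpha^\star}=\cO(M^{1/3})$ over the choice of the training set, as in noisy halfspace learning, Markov's inequality gives $R_{\rm tot}=\cO(M^{11/3}/\eps^2)$ for $\eps\le1$.
\end{remark}

\section{Analysis of the primal approach}\label{app:primal}
We show that the mean square of the unnormalized error $\lambda t(w_t-w^\star)$ grows by at most a constant in each step.

\begin{proof}[Proof of Theorem~\ref{thm:primal}]
Given $i_t$ and the past, $\hat s_t$ has mean $s_t$. By~\eqref{eq:shots} its variance is at most $\sum_ja_t[j]/(4t)\le1/4$. Hence
\begin{equation}\label{eq:half}
\E|\hat s_t-s_t|\le\tfrac12 .
\end{equation}
Zero is a subgradient of the objective~\eqref{eq:primal} at $w^\star$. This means that
\begin{equation}\label{eq:subgradient}
\lambda w^\star=\frac1M\sum_{i=1}^M\beta_iz_i
\end{equation}
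for some $\beta_i\in[0,1]$, where $\beta_i=1$ if $\ip{w^\star}{z_i}<1$ and $\beta_i=0$ if $\ip{w^\star}{z_i}>1$. In particular $\norm{\lambda w^\star}\le1$.

Let $b_t\in\{0,1\}$ be the indicator of $\hat s_t<\lambda t$, and put $s_t^\star:=\lambda t\ip{w^\star}{z_{i_t}}$. If $b_t>\beta_{i_t}$, then $\hat s_t<\lambda t\le s_t^\star$. If $b_t<\beta_{i_t}$, then $\hat s_t\ge\lambda t\ge s_t^\star$. So in all cases
\begin{equation}\label{eq:monotone}
(b_t-\beta_{i_t})(\hat s_t-s_t^\star)\le0 .
\end{equation}
The vectors $v_t:=\lambda t(w_t-w^\star)$ satisfy
\[
v_1=-\lambda w^\star,\qquad v_{t+1}-v_t=b_tz_{i_t}-\lambda w^\star,\qquad \ip{v_t}{z_{i_t}}=s_t-s_t^\star .
\]
Since $i_t$ is uniform and independent of $v_t$, equation~\eqref{eq:subgradient} gives $\E\ip{v_t}{\lambda w^\star}=\E\ip{v_t}{\beta_{i_t}z_{i_t}}$. With~\eqref{eq:monotone} and then~\eqref{eq:half} we obtain
\[
\E\ip{v_t}{v_{t+1}-v_t}
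=\E\big[(b_t-\beta_{i_t})(s_t-s_t^\star)\big]
\le\E\big[(b_t-\beta_{i_t})(s_t-\hat s_t)\big]\le\tfrac12 .
\]
As $\norm{v_{t+1}-v_t}\le2$, expanding the square gives $\E\norm{v_{t+1}}^2\le\E\norm{v_t}^2+1+4$. Together with $\norm{v_1}\le1$ this yields $\E\norm{v_t}^2\le5t$. Dividing by $\lambda^2t^2$ completes the proof.
\end{proof}

\end{document}
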